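# A Short Proof of Best-of-Both-Worlds Regret Bounds for Decoupled Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the decoupled multi-armed bandit problem, in which the arm whose loss is paid need not be the arm whose loss is seen. Let $K$ be the number of arms, $T$ the horizon, and $C_j=\sum_{i\ne i^\star}\Delta_i^{-j}$, where $\Delta_i$ is the gap between arm $i$ and the unique optimal arm $i^\star$. Sekiya and Ito [2026] proved that their algorithm D-TINF-SPM has regret $\mathcal O(\sqrt{KT})$ in adversarial regimes and $\mathcal O(C_1(1+\log(\sqrt{KC_2}/C_1)))$ in stochastic regimes. We give a short, self-contained proof of this theorem for the same algorithm and parameters, with explicit constants. Its two main steps are to complete a square and to compute an area under a hyperbola. As a by-product, we show that a variant with Tsallis exponent $2/3$ keeps the adversarial bound and has stochastic regret $\mathcal O(C_1)$, with no logarithmic factor.

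## 1 Introduction

In the multi-armed bandit (MAB) problem, a player can learn about an arm only by paying its loss. The decoupled problem of Avner et al. [2012] lifts this restriction: in every round the player pays for one arm and inspects a possibly different one. Against an adversary, the minimax regret is still of order $\sqrt{KT}$. With i.i.d. losses, however, the regret can stay bounded as $T$ grows. A best-of-both-worlds (BOBW) algorithm attains both behaviors without being told which regime it faces.

The strongest such guarantee that we know of is the main theorem of Sekiya and Ito [2026, Theorem 5.4]. It concerns D-TINF-SPM, which runs Follow the Regularized Leader (FTRL) with the $1/2$-Tsallis entropy and the stability-penalty matching (SPM) learning rate of Ito et al. [2024]. Their proof uses twelve lemmas, two of which rest on results quoted from the latter paper.

**Table 1:** Regret bounds for the decoupled problem.

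| Algorithm | Analysis | Stochastic regimes | Adversarial regimes |
|---|---|---|---|
| Tsallis-INF-2/3 | Rouyer and Seldin [2020] | $\mathcal O(\sqrt{KC_1/\Delta_{\min}})$ | $\mathcal O(\sqrt{KT})$ |
| FTRL | Jin et al. [2023] | $\mathcal O(\sqrt{KC_2})$ | $\mathcal O(\sqrt{KT})$ |
| D-TINF-SPM | Sekiya and Ito [2026]; reproved in Theorem 5.2 | $\mathcal O\big(C_1(1+\log\frac{\sqrt{KC_2}}{C_1})\big)$ | $\mathcal O(\sqrt{KT})$ |
| $2/3$-variant | Theorem 5.3 | $\mathcal O(C_1)$ | $\mathcal O(\sqrt{KT})$ |

Our main contribution is a proof of that theorem with one lemma and no external results (Sections 5.1 and 5.2). Two observations shorten the argument.

First, stability and penalty can be bounded together. The usual FTRL decomposition separates them, which leaves a penalty evaluated at the next iterate $p_{t+1}$. Sekiya and Ito control this penalty by proving $p_{t+1,i}\le4p_{ti}$, using an intermediate iterate, Lagrange multipliers and a case analysis. Before the separation, the same expression is a concave quadratic in each $\sqrt{p_{t+1,i}}$. We maximize this quadratic, and so never need to compare consecutive iterates.

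Second, the resulting bound is an area. It has the form $\sum_t(\beta_{t+1}-\beta_t)h_t$, where $\beta_t$ is the inverse learning rate. We discard every round whose term is covered by its own instantaneous regret. The remaining terms are disjoint rectangles in a fixed region, and the area of that region is the claimed rate. This replaces the conversion of $\beta_t$ into a cumulative sum, the two hitting times, the three-phase decomposition, and the final quadratic inequality for the regret.

The area also shows where the logarithm comes from, and our second contribution is to remove it by changing the exponent (Section 5.3). That result is not used in the proof of the main theorem.

## 2 Related work

Avner et al. [2012] formulated the decoupled problem and proved the adversarial lower bound $\Omega(\sqrt{KT})$. Rouyer and Seldin [2020] matched it with an algorithm whose stochastic regret does not depend on $T$. Jin et al. [2023] improved the stochastic rate and allowed several optimal arms, and Kim et al. [2026] obtained BOBW guarantees with a perturbation method. The algorithm analyzed here is due to Sekiya and Ito [2026], including the idea of giving half of the exploration probability to the leading arm. They also analyze an Exp3-type algorithm with weaker guarantees and prove lower bounds. We do not revisit those separate results.

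The SPM learning rate comes from Ito et al. [2024], who control the penalty at the next iterate with a hybrid regularizer. Lee et al. [2026] discuss this obstacle and handle it for perturbation methods through surrogate probabilities. Closest in purpose to this paper is the short analysis of Tsallis-INF in the standard MAB by Lee and Orabona [2025]. Their learning rate is deterministic, so shifting an index suffices for the penalty.

Several of our ingredients are standard. The telescoping identity for FTRL can be found in Orabona [2019]. Shifting all loss estimates by a common amount, and self-bounding through $R_T=2R_T-R_T$, are used by Zimmert and Seldin [2021] and by Lee and Orabona [2025]. The inequalities relating $z_t$, $h_t$ and $r_t$ in (4) and (10) correspond to Lemmas A.9–A.11 of Sekiya and Ito [2026]. We prove them by Cauchy–Schwarz where they are needed.

## 3 Problem setup

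There are $K\ge2$ arms, and round $t=1,\dots,T$ has a loss vector $\ell_t\in[0,1]^K$. Based on the history, the player forms distributions $p_t$ and $q_t$ on the arms and draws $A_t\sim p_t$ and $B_t\sim q_t$ with fresh randomness. The player pays $\ell_{t,A_t}$ and sees only $\ell_{t,B_t}$. We write $\mathbb E_t$ for expectation given the history before round $t$. The pseudo-regret is

$$R_T=\mathbb E\sum_{t=1}^T\langle\ell_t,p_t-e_{i^\star}\rangle,$$

where $i^\star$ minimizes $\mathbb E\sum_t\ell_{ti}$ and $e_i$ is the $i$-th unit vector.

In adversarial regimes, the losses form an arbitrary fixed sequence. In stochastic regimes, the vectors $\ell_t$ are i.i.d. with mean $\mu$, and $\Delta_i=\mu_i-\mu_{i^\star}>0$ for every $i\ne i^\star$. In that case we set

$$r_t=\sum_{i\ne i^\star}\Delta_ip_{ti},\qquad C_1=\sum_{i\ne i^\star}\frac1{\Delta_i},\qquad C_2=\sum_{i\ne i^\star}\frac1{\Delta_i^2}.$$

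Then $R_T=\mathbb E\sum_tr_t$ and $K-1\le C_1\le\sqrt{KC_2}$.

## 4 Algorithms

Fix $\alpha\in(0,1)$ and $\beta_1>0$. The exploitation distribution $p_t$ minimizes

$$F_t(p)=\sum_{s<t}\langle\hat\ell_s,p\rangle+\beta_t\psi(p),\qquad \psi(p)=\frac1\alpha\Big(1-\sum_{i=1}^Kp_i^\alpha\Big), \tag{1}$$

over the probability simplex. All its coordinates are positive, because $u\mapsto u^\alpha$ has infinite slope at $0$. Let $i_t^\star$ be the first arm that maximizes $p_{ti}$. The inverse learning rate is updated by $\beta_{t+1}=\beta_t+\delta_t$, where

$$\delta_t=\frac{z_t}{\beta_th_t},\qquad z_t=\Big(\sum_{i\ne i_t^\star}p_{ti}^{1-\alpha/2}\Big)^2,\qquad h_t=\sum_{i\ne i_t^\star}p_{ti}^\alpha. \tag{2}$$

The exploration distribution and the unbiased loss estimator are

$$q_{ti_t^\star}=\frac12,\qquad q_{ti}=\frac{p_{ti}^{1-\alpha/2}}{2\sqrt{z_t}}\quad(i\ne i_t^\star),\qquad \hat\ell_{ti}=\frac{\ell_{ti}\mathbf 1\{B_t=i\}}{q_{ti}}. \tag{3}$$

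**D-TINF-SPM** [Sekiya and Ito, 2026] is the case $\alpha=1/2$, $\beta_1=16$. Its original definition has an extra factor $2$ in both $z_t$ and $h_t$. These factors cancel in $\delta_t$, so the algorithm is the same.

**The $2/3$-variant** is the case $\alpha=2/3$, $\beta_1=16K^{1/6}$. It is analyzed only in Section 5.3 and Appendix A.

## 5 Regret upper bounds

### 5.1 Basic analysis of FTRL

For D-TINF-SPM, write $p_{ti}^{3/4}=p_{ti}^{1/4}p_{ti}^{1/2}$. The Cauchy–Schwarz inequality gives

$$z_t\le h_t\le\sqrt K,\qquad\text{and hence}\qquad \delta_t\le\frac1{\beta_t}\le\frac{\beta_t}{256}. \tag{4}$$

**Lemma 5.1.** *In both regimes, D-TINF-SPM satisfies*

$$R_T\le32\sqrt K+12\,\mathbb E\sum_{t=1}^T\delta_th_t. \tag{5}$$

*Proof.* Let $G_t=\langle\hat\ell_t,p_t\rangle+F_t(p_t)-F_{t+1}(p_{t+1})$. We have $F_1(p_1)\ge-32\sqrt K$ and $F_{T+1}(p_{T+1})\le F_{T+1}(e_{i^\star})=\sum_t\hat\ell_{ti^\star}$. Unbiasedness and telescoping therefore give

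$$R_T=\mathbb E\sum_t\langle\hat\ell_t,p_t-e_{i^\star}\rangle\le32\sqrt K+\mathbb E\sum_tG_t.$$

It remains to show that $\mathbb E_tG_t\le12\delta_th_t$.

Fix $t$ and omit it from $\beta_t,\delta_t,z_t,h_t$, all of which are determined by the history. Put $k=i_t^\star$ and $g_i=\hat\ell_{ti}-\hat\ell_{tk}$. At most one coordinate of $\hat\ell_t$ is nonzero, and $q_{ti}\le q_{tk}=1/2$. Thus, for $i\ne k$,

$$g_i\ge-2,\qquad \mathbb E_tg_i^2\le\frac1{q_{ti}}+\frac1{q_{tk}}\le\frac2{q_{ti}}. \tag{6}$$

Since $p_t$ is an interior minimizer, $\nabla F_t(p_t)$ is orthogonal to $p_{t+1}-p_t$. Hence $F_t(p_{t+1})-F_t(p_t)=\beta D$, where $D=\psi(p_{t+1})-\psi(p_t)-\langle\nabla\psi(p_t),p_{t+1}-p_t\rangle$. Using $F_{t+1}=F_t+\langle\hat\ell_t,\cdot\rangle+\delta\psi$ and $\sum_i(p_{ti}-p_{t+1,i})=0$, we get

$$G_t=\sum_{i\ne k}g_i(p_{ti}-p_{t+1,i})-\delta\psi(p_{t+1})-\beta D. \tag{7}$$

Now let $x_i=\sqrt{p_{ti}}$ and $u_i=\sqrt{p_{t+1,i}}-x_i$. In these coordinates,

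$$p_{ti}-p_{t+1,i}=-2x_iu_i-u_i^2,\qquad -\psi(p_{t+1})\le2\sum_{i\ne k}(x_i+u_i),\qquad D=\sum_{i=1}^K\frac{u_i^2}{x_i}.$$

Substitute these into (7) and drop the $k$-th term of $D$. Since $\beta+g_ix_i\ge\beta-2\ge7\beta/8$, we can complete the square in each $u_i$:

$$\begin{aligned}
G_t&\le2\delta h+\sum_{i\ne k}\Big(2(\delta-g_ix_i)u_i-\frac{\beta+g_ix_i}{x_i}\,u_i^2\Big)\\
&\le2\delta h+\sum_{i\ne k}\frac{x_i(\delta-g_ix_i)^2}{\beta+g_ix_i}\\
&\le2\delta h+\frac{16}{7\beta}\Big(\delta^2h+\sum_{i\ne k}g_i^2x_i^3\Big).
\end{aligned}$$

By (6) and (3), $\mathbb E_t\sum_{i\ne k}g_i^2x_i^3\le4\sqrt z\sum_{i\ne k}x_i^{3/2}=4z=4\beta\delta h$. Together with (4), this gives

$$\mathbb E_tG_t\le\Big(2+\frac{16}7\Big(\frac1{256}+4\Big)\Big)\delta h\le12\delta h.\qquad\square$$

### 5.2 Analysis of D-TINF-SPM

**Theorem 5.2** (Theorem 5.4 of Sekiya and Ito [2026], with explicit constants). *In adversarial regimes, D-TINF-SPM has regret $R_T\le32\sqrt K+21\sqrt{KT}=\mathcal O(\sqrt{KT})$. In stochastic regimes, it has regret*

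$$R_T\le64\sqrt K+600\,C_1\Big(1+\log\frac{\sqrt{KC_2}}{C_1}\Big).$$

*The latter bound is $\mathcal O\big(C_1(1+\log(\sqrt{KC_2}/C_1))\big)$, and in particular $\mathcal O(\min\{\sqrt{KC_2},\,C_1\log K\})$.*

*Proof.* **Adversarial regimes.** By (4), $\beta_{t+1}^2\le\beta_t^2+3$. Hence $\sum_t\delta_th_t\le\sqrt K(\beta_{T+1}-\beta_1)\le\sqrt{3KT}$, and (5) gives the claim.

**Stochastic regimes.** Let $\mathcal T=\{t\le T:r_t<24\delta_th_t\}$. Doubling (5) and subtracting $R_T=\mathbb E\sum_tr_t$ yields

$$R_T\le64\sqrt K+\mathbb E\sum_{t=1}^T(24\delta_th_t-r_t)\le64\sqrt K+24\,\mathbb E\sum_{t\in\mathcal T}\delta_th_t. \tag{8}$$

We bound the last sum on every sample path. Since $\beta_{t+1}\le\frac{25}{24}\beta_t$ and $\beta_t\delta_th_t=z_t$,

$$\beta_{t+1}\le25\,z_t/r_t\qquad(t\in\mathcal T). \tag{9}$$

The sums in (2) omit the largest coordinate of $p_t$, so omitting $i^\star$ instead cannot decrease them. By (4) and Cauchy–Schwarz,

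$$z_th_t\le h_t^2\le C_1r_t,\qquad z_t\le r_t\sum_{i\ne i^\star}\frac{\sqrt{p_{ti}}}{\Delta_i}\le\sqrt{C_2}\,r_t. \tag{10}$$

Every $t\in\mathcal T$ therefore satisfies

$$\beta_{t+1}\le25\sqrt{C_2},\qquad h_t\le\min\{\sqrt K,\ 25C_1/\beta_{t+1}\}.$$

The intervals $[\beta_t,\beta_{t+1})$ are disjoint and have lengths $\delta_t$, so

$$\sum_{t\in\mathcal T}\delta_th_t\le\int_0^{25\sqrt{C_2}}\min\Big\{\sqrt K,\frac{25C_1}b\Big\}\,db=25C_1\Big(1+\log\frac{\sqrt{KC_2}}{C_1}\Big). \tag{11}$$

Here the integral is split at $b=25C_1/\sqrt K\le25\sqrt{C_2}$. Inserting (11) into (8) proves the bound. Its simplified forms follow from $\sqrt K\le2C_1$, $1+\log x\le x$ and $C_2\le C_1^2$. $\square$

### 5.3 Analysis of the $2/3$-variant

The logarithm in (11) is the area under a hyperbola. For $\alpha=2/3$ we have $z_t=h_t^2$, and the rectangles fit under a gap-dependent curve whose area is only $\mathcal O(C_1)$.

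**Theorem 5.3** (Regret bound without the logarithm). *The $2/3$-variant has regret $R_T\le32\sqrt K+21\sqrt{KT}$ in adversarial regimes. In stochastic regimes, it has regret*

$$R_T\le64\sqrt K+4800\,C_1=\mathcal O\Big(\sum_{i\ne i^\star}\frac1{\Delta_i}\Big).$$

The proof is in Appendix A. Its extra ingredient is that any $m$ arms contribute at most $m^{1/3}$ to $h_t$, so a large $h_t$ forces probability onto arms with larger gaps.

*Remark 5.4 (Distance to the lower bound).* Sekiya and Ito [2026, Corollary 6.3] show that a regret bound which is non-increasing in the gaps and invariant under their permutations must be $\Omega(C_1/\log K)$. Their upper bound is within a factor $\mathcal O((\log K)^2)$ of this. Theorem 5.3 reduces the factor to $\mathcal O(\log K)$.

## 6 Conclusion

Both regret bounds for D-TINF-SPM follow from one estimate, which treats stability and penalty together and bounds the regret by an area. The same method gives stochastic regret $\mathcal O(\sum_{i\ne i^\star}1/\Delta_i)$ and minimax adversarial regret for the exponent $2/3$. It does not settle the remaining factor $\log K$ between the upper and lower bounds. Like the original proof, it requires a unique optimal arm in stochastic regimes.

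## A Proof of Theorem 5.3

For the $2/3$-variant we have $z_t=h_t^2$ and $\delta_t=h_t/\beta_t$. Hölder's inequality gives $h_t\le K^{1/3}$, so again $\delta_t\le\beta_t/256$.

**Inequality (5) still holds.** We have $F_1(p_1)\ge-24\sqrt K$. The telescoping step, (6) and (7) do not depend on $\alpha$, so it suffices to bound $\mathbb E_tG_t$. With $k$ and $g_i$ as before, put

$$x_i=p_{ti}^{1/3},\qquad \theta_i=\frac{p_{t+1,i}^{1/3}}{x_i},\qquad v_i=\frac{g_ix_i}\beta\ge-\frac18,\qquad \varepsilon=\frac\delta\beta\le\frac1{256}.$$

Then $-\psi(p_{t+1})\le\frac32\sum_{i\ne k}x_i^2\theta_i^2$ and $D=\sum_ix_i^2(\frac12-\frac32\theta_i^2+\theta_i^3)$. Each term of $D$ is nonnegative by convexity. Dropping the $k$-th one in (7) gives

$$G_t\le\beta\sum_{i\ne k}x_i^2\Big[v_i-\frac12+\frac32(1+\varepsilon)\theta_i^2-(1+v_i)\theta_i^3\Big].$$

Over $\theta_i\ge0$, the bracket is largest at $\theta_i=(1+\varepsilon)/(1+v_i)$, where it equals

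$$v_i-\frac12+\frac{(1+\varepsilon)^3}{2(1+v_i)^2}=\frac{(3+2v_i)v_i^2+(3+3\varepsilon+\varepsilon^2)\varepsilon}{2(1+v_i)^2}\le2v_i^2+2\varepsilon.$$

The inequality holds because both $3+2v_i$ and $3+3\varepsilon+\varepsilon^2$ are at most $4(1+v_i)^2$ in the stated ranges. By (6) and (3), $\mathbb E_tg_i^2\le4h/x_i^2$. Hence

$$\mathbb E_tG_t\le\frac2\beta\sum_{i\ne k}x_i^4\,\mathbb E_tg_i^2+2\delta h\le\frac{8h^2}\beta+2\delta h=10\delta h,$$

which proves (5).

**Adversarial regimes.** We have $\beta_{t+1}^2-\beta_t^2\le3\beta_t\delta_t\le3K^{1/3}$. Thus $\sum_t\delta_th_t\le K^{1/3}\sqrt{3K^{1/3}T}=\sqrt{3KT}$, and (5) gives the claim.

**Stochastic regimes.** Inequalities (8) and (9) follow as before. It therefore suffices to prove $\sum_{t\in\mathcal T}\delta_th_t\le200C_1$ on every path. We use a tail estimate in the spirit of Stechkin's inequality for $n$-term approximation (see DeVore [1998]), which we prove directly.

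Label the suboptimal arms so that $\Delta_1\le\dots\le\Delta_{K-1}$. Sums over $j$ and $n$ below are restricted to $\{1,\dots,K-1\}$. Put $a_j=1/\Delta_j$, $a_K=0$ and $c_n=a_n-a_{n+1}\ge0$. Then

$$a_j=\sum_nc_n\mathbf 1\{j\le n\},\qquad \sum_nnc_n=C_1.$$

For any real $m>0$, the triangle inequality for the Euclidean norm gives

$$\Big(\sum_{j>m}a_j^2\Big)^{1/2}\le\sum_{n>m}c_n\sqrt n. \tag{12}$$

Fix $t\in\mathcal T$ and take $m=(h_t/2)^3$. Hölder's inequality, applied separately to the ranges $j\le m$ and $j>m$, gives

$$2m^{1/3}=h_t\le\sum_jp_{tj}^{2/3}\le m^{1/3}+r_t^{2/3}\Big(\sum_{j>m}a_j^2\Big)^{1/3}.$$

By (12), it follows that $\sqrt m\le r_t\sum_{n>m}c_n\sqrt n$. Multiplying by $4m^{1/6}$, we obtain

$$z_t=4m^{2/3}\le4r_t\sum_{n>m}c_nn^{2/3}.$$

With (9), this says that $\beta_{t+1}\le\varphi(h_t)$, where

$$\varphi(w)=100\sum_nc_nn^{2/3}\,\mathbf 1\{w<2n^{1/3}\}.$$

The function $\varphi$ is non-increasing. The disjoint rectangles $[\beta_t,\beta_{t+1})\times[0,h_t]$, $t\in\mathcal T$, therefore lie in the region $\{(b,w):w\ge0,\ 0\le b\le\varphi(w)\}$. Comparing areas,

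$$\sum_{t\in\mathcal T}\delta_th_t\le\int_0^\infty\varphi(w)\,dw=200\sum_nnc_n=200\,C_1.\qquad\square$$
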